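# Dark outcomes and the copy complexity of certifying almost all states with Pauli measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coladangelo, Li and Slote showed that almost every $n$-qubit pure state can be robustly certified to infidelity $\varepsilon$ from $O(\varepsilon^{-2})$ copies by nonadaptive single-qubit Pauli measurements. With one adaptive non-Pauli measurement per copy, their test needs only $O(\varepsilon^{-1})$ copies. We determine how much of this gap can be closed without that measurement.

Consider protocols that measure one copy at a time and have constant confidence. For all but a $2^{-\Omega(n)}$ fraction of targets and all $2^{-c_0n}\le\varepsilon\le1/4$, where $c_0>0$ is universal, the optimal number of copies is

- $\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$ for nonadaptive single-qubit measurements, Pauli or not;
- $\Theta\big(\varepsilon^{-\log_6 12}/(\log\log(1/\varepsilon))^{\log_6 3}\big)$ for adaptive single-qubit Pauli measurements, where $\log_6 12\approx1.387$;
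- $\Theta\big(\varepsilon^{-1}2^{\sqrt{2\log_2(1/\varepsilon)}}\big)$ for adaptive multi-qubit Pauli measurements.

The lower bounds hold already against white noise. The matching protocols have constant robustness against every lab state.

## 1 Introduction

In state certification we receive copies of an unknown state $\rho$ and must decide whether it is close to a known pure target $\psi$. We measure distance by the infidelity $\nu(\rho)=1-\langle\psi|\rho|\psi\rangle$. With unrestricted measurements, detecting infidelity $\varepsilon$ with confidence $1-\delta$ takes $\Theta(\varepsilon^{-1}\log(1/\delta))$ copies; see [PLM18].

Single-qubit measurements can certify almost all targets nonadaptively [HPS25] and all targets adaptively [GHO26], with costs that grow with $n$. Coladangelo, Li and Slote [CLS26] removed the dependence on $n$ for almost all targets, proving a conjecture of [CLSW26]. Du et al. [DLH+26] did so concurrently with another test.

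The test of [CLS26] has two forms. The first uses Pauli measurements except on one last qubit, which is measured in an adaptively chosen, arbitrary basis. It rejects with probability $\Theta(\nu(\rho))$, so $O(\varepsilon^{-1}\log(1/\delta))$ copies suffice by the multiplicative Chernoff bound. The second uses only nonadaptive Pauli measurements and takes $O(\varepsilon^{-2}\log(1/\delta))$ copies.

That paper describes the second bound as optimal even for joint measurements. When $\varepsilon$ is the infidelity, as in its Corollary 1, the first form shows that this is not so. This leaves the question of what the one adaptive non-Pauli measurement is worth.

We answer it in four models. In each, copies are measured one at a time, and the measurement of a copy may depend on $\psi$, on randomness, and on all outcomes from earlier copies.

- **Prod:** a tensor product of arbitrary single-qubit POVMs with finitely many outcomes.
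- **Ord:** the qubits are measured in an order chosen before the copy is touched. Each basis is chosen adaptively from $X,Y,Z$.
- **Free:** as in Ord, but the next qubit is also chosen adaptively.
- **Stab:** an adaptive sequence of commuting $n$-qubit Pauli observables. This also captures adaptive Clifford circuits with stabilizer ancillas [BSS16, YJS19].

Throughout, $\log$ is in base two. Put $\alpha=\log_6 2$ and $\ell=\log(1/\varepsilon)$, and define $\kappa(\varepsilon)$ by the middle column of Table 1.

| Model | $\kappa(\varepsilon)$ | Optimal copies at constant $\delta$ |
|---|---|---|
| Prod | $\varepsilon\ell$ | $\Theta(\varepsilon^{-2}/\ell)$ |
| Ord | $\varepsilon^{\alpha}$ | $\Theta(\varepsilon^{-\log_6 12})$ |
| Free | $\varepsilon^{\alpha}(\log\ell)^{1-\alpha}$ | $\Theta(\varepsilon^{-\log_6 12}/(\log\ell)^{\log_6 3})$ |
| Stab | $2^{-\sqrt{2\ell}}$ | $\Theta(\varepsilon^{-1}2^{\sqrt{2\ell}})$ |

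*Table 1. Our results, for almost all targets and $2^{-c_0n}\le\varepsilon\le1/4$. To our knowledge, the best earlier bounds uniform in $n$ were $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$ in every row.*

**Theorem 1 (Lower bounds).** *For large $n$ and all but an $\exp(-\Omega(2^{n/2}))$ Haar fraction of targets $\psi$, the following holds in each model, for all $2^{-n/4}\le\varepsilon\le1/4$ and $0<\delta\le1/3$. Let*
$$\sigma=(1-2\varepsilon)|\psi\rangle\langle\psi|+2\varepsilon I/2^n,$$
*so that $\nu(\sigma)\ge\varepsilon$. Any protocol that accepts $\psi$ and rejects $\sigma$, each with probability at least $1-\delta$, uses $\Omega\big(\log(1/\delta)/(\varepsilon\kappa(\varepsilon))\big)$ copies.*

**Theorem 2 (Matching robust protocols).** *There are universal constants $C,c_0>0$ such that, for large $n$ and all but a $2^{-\Omega(n)}$ Haar fraction of targets, the following holds in each model. For all $2^{-c_0n}\le\varepsilon\le1/4$ and $0<\delta\le1/3$, there is a protocol using $O\big(\log(1/\delta)/(\varepsilon\kappa(\varepsilon))\big)$ copies that*

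- *(Completeness) accepts every $\rho$ with $\nu(\rho)\le\varepsilon/C$ with probability at least $1-\delta$;*
- *(Soundness) rejects every $\rho$ with $\nu(\rho)\ge\varepsilon$ with probability at least $1-\delta$.*

*Outside a block of $O(\log(n/\varepsilon))$ qubits, each copy is measured entirely in $X$ or entirely in $Z$. The protocol queries $\mathrm{poly}(n/\varepsilon)$ amplitudes of $\psi$ per copy, in the standard and Hadamard bases only. The Prod protocol uses only nonadaptive Pauli measurements.*

Thus Corollary 1 of [CLS26] can be improved by a factor $\log(1/\varepsilon)$ within its own measurement and access model, and by no more. Adaptivity lowers the exponent of Pauli certification from $2$ to $\log_6 12$. Even arbitrary Clifford circuits on each copy cannot match the one non-Pauli measurement.

**Closest earlier work.** Cao and Bai [CB26] determine how the cost of certifying typical states by product measurements grows with $n$. Their fidelity thresholds are fixed or near a fixed pair, and their constants depend on that pair. Our results concern the dependence on $\varepsilon$ as it shrinks.

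Lee et al. [LYC+25] show that estimating infidelity by single-copy Clifford measurements takes $\Omega(\varepsilon^{-2})$ copies for a fixed target orthogonal to no stabilizer state. Their constant depends on the target, and Theorem 2 shows that it must. The principle that outcomes orthogonal to the target permit the rate $1/\varepsilon$ is central to their work and to [PLM18], and appears in adaptive tomography [MRD+13]. We quantify how often a restricted measurement can reach *nearly* orthogonal outcomes.

## 2 Technical Overview

### 2.1 The tests

Call an outcome $\phi$ *$\tau$-dark* for an $m$-qubit target $\varphi$ if $2^m|\langle\phi|\varphi\rangle|^2\le\tau$. The target rarely produces dark outcomes, so seeing one is evidence of error.

> **Protocol 1.** Repeat the following on each copy, with $m=O(\log(n/\varepsilon))$.
>
> 1. **Choose a block.** Pick $\mathsf B\in\{X,Z\}$ and $j\in[n]$ uniformly. Let $S_j=\{j,\dots,j+m-1\}$ modulo $n$.
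> 2. **Measure the rest.** Measure the qubits outside $S_j$ in basis $\mathsf B$, obtaining $b$.
> 3. **Condition the target.** Compute the normalized state $\varphi$ left on $S_j$ when $\psi$ gives outcome $b$.
> 4. **Test the block.** Run the test for $\varphi$ from Section 6. It returns a score in $[0,1]$ that is larger on darker outcomes.
>
> Reject if the average score exceeds the threshold set in Section 7.

Steps 1–3 follow [CLSW26, CLS26]. The new part is Step 4.

### 2.2 Access model

We use the oracle of [CLS26], which returns $\langle x|\psi\rangle$ or $\langle x|H^{\otimes n}|\psi\rangle$ for any string $x$. Step 3 takes $2^m$ queries. The lower bounds allow full knowledge of $\psi$ and unlimited computation.

### 2.3 Proof ideas I: Where the exponent comes from

Here is a rough count. A fixed outcome is $\tau$-dark for a random target with probability about $\tau$. When $r$ qubits remain, there are $6^r$ possible Pauli outcomes, so a dark one becomes available once $6^r\tau\approx1$. Measuring in its basis, white noise produces it with probability $2^{-r}\approx\tau^{\alpha}$. Taking $\tau\approx\varepsilon$ suggests $\varepsilon^{-1-\alpha}$ copies.

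Section 4 shows that looking further ahead gains almost nothing, because most decisions in a binary tree are made near its leaves.

### 2.4 Proof ideas II: From white noise to every lab state

Soundness requires dark outcomes to detect every error direction. Section 5 shows that, in a random Pauli basis, the operator associated with a Lipschitz score is essentially determined by the constant and quadratic Hermite terms of that score. This gives the nonadaptive test directly.

The adaptive tests then act as importance sampling. They make dark outcomes more likely by a common factor, except when several dark outcomes require incompatible measurements. Section 6 bounds the loss from these conflicts in operator norm.

### 2.5 Outlook

Our constants are large, especially in the Free model, where the gain over Ord is purely asymptotic. We do not determine the complexity for $\varepsilon<2^{-c_0n}$, where the stabilizer models must eventually cross over to the behavior in [LYC+25]. Measurements spanning several copies are also outside our scope.

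## 3 Preliminaries and conventions

### 3.1 Notation

Write $N=2^n$, $[v]=|v\rangle\langle v|$, and $\varphi^\perp=I-[\varphi]$. Matrix norms are operator norms unless marked. Scalars in operator inequalities multiply $I$. The symbols $\lesssim$ and $\asymp$ hide universal constants. Gaussian vectors and matrices have independent standard complex entries.

Let $\mathcal P_k$ be the set of $6^k$ products of single-qubit Pauli eigenstates. Then $3^{-k}\sum_{z\in\mathcal P_k}[z]=I$, and this POVM is measurement in a uniformly random Pauli basis.

### 3.2 Standard facts

**(F1)** If $\Psi$ is an $L$-Lipschitz function of a Gaussian vector, then $\Pr[\Psi>\mathbb E\Psi+t]\le e^{-t^2/L^2}$. For a uniform unit vector in $\mathbb C^D$, the bound is $2e^{-cDt^2/L^2}$ [Ver18, Ch. 5].

**(F2)** An $a\times b$ Gaussian matrix $W$ satisfies $\mathbb E\|WW^*-bI\|\lesssim\sqrt{ab}+a$ and $\mathbb E\|W\|^4\lesssim(a+b)^2$ [Ver18, Ch. 4].

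**(F3)** Independent $a\times b$ random matrices satisfy
$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\lesssim\Big(\log(a+b)\sum_i\mathbb E\|X_i\|^2\Big)^{1/2}.$$
This is symmetrization followed by [Tro15, Thm. 4.1.1].

**(F4)** Let $h:\mathbb C^d\to[0,1]$ be *phase-invariant*, meaning $h(e^{i\theta}u)=h(u)$. Its Hermite expansion is $h=\sum_{j\ge0}h_j$, with $h_j$ phase-invariant of degree $2j$. For a Gaussian vector $g$,
$$h_0=\mathbb Eh(g),\qquad h_1(u)=u^*Au-\operatorname{tr}A,\qquad A=\mathbb E\big[h(g)([g]-I)\big].$$
If $g,g'$ are jointly complex Gaussian with $\mathbb E\,gg'^*=\omega I$, then
$$\mathbb E\,h_i(g)h_j(g')=\mathbf 1_{i=j}\,|\omega|^{2j}\,\mathbb Eh_j(g)^2.$$
This is Mehler's formula [OD14, Ch. 11], after a phase rotation that makes $\omega$ real.

**(F5)** The number of $r$-qubit stabilizer states is $2^r\prod_{i=1}^r(2^i+1)$, which lies between $2^{r(r+3)/2}$ and $3\cdot2^{r(r+3)/2}$. Distinct ones have overlap at most $1/\sqrt2$ in modulus. The Clifford group acts transitively on them and has $2^{O(r^2)}$ elements modulo phase [AG04].

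## 4 Lower bounds from the dark mass

### 4.1 Reducing to the dark mass

KL divergence is jointly convex and decreases under postprocessing. It therefore suffices to study the following *basic* measurements.

In Prod, these are products of rank-one POVMs with at most four outcomes each. Indeed, after refining a qubit POVM to rank one, its weights solve four real linear equations. They are thus a mixture of nonnegative solutions with at most four nonzero entries.

In the other models, the basic measurements are deterministic binary trees of depth $n$. A node of height $j$ is a subspace of dimension $2^j$, and the leaves form an orthonormal basis.

For a rank-one POVM $\{w_a[\phi_a]\}$ with unit vectors $\phi_a$, put $x_a=N|\langle\phi_a|\psi\rangle|^2$. Define its *dark mass* by
$$D(\tau)=\frac1N\sum_aw_a\mathbf 1[x_a\le\tau].$$

**Proposition 1.** *Except with probability $\exp(-\Omega(2^{n/2}))$ over $\psi$, every basic measurement and every $\tau\in[2^{-n/4},1/4]$ satisfy $D(\tau)\lesssim\tau$ in Prod, and $D(\tau)\lesssim\kappa(\tau)$ in the other three models.*

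*Proof of Theorem 1 from Proposition 1.* Let $P_\psi,P_\sigma$ be the outcome distributions of a basic measurement. Using $\sum_aw_a=\sum_aw_ax_a=N$,
$$\mathrm{KL}(P_\psi\|P_\sigma)\le\chi^2(P_\psi\|P_\sigma)=\sum_a\frac{w_a}N\,\frac{4\varepsilon^2(x_a-1)^2}{(1-2\varepsilon)x_a+2\varepsilon}\le8\varepsilon^2\Big(1+\sum_a\frac{w_a/N}{x_a+\varepsilon}\Big).$$
The last sum equals $\int_0^\infty D(\tau)(\tau+\varepsilon)^{-2}d\tau$. Since $D$ is nondecreasing and at most one,
$$\mathrm{KL}(P_\psi\|P_\sigma)\lesssim\varepsilon^2+\varepsilon D(\varepsilon)+\varepsilon^2\int_\varepsilon^{1/4}\frac{D(\tau)}{\tau^2}\,d\tau .$$

In Prod this is $O(\varepsilon^2\ell)$. In the other models, $\kappa(\tau)/\sqrt\tau$ is nonincreasing on $(0,1/4]$, so the integral is $O(\kappa(\varepsilon)/\varepsilon)$. In every model, one copy therefore contributes $O(\varepsilon\kappa(\varepsilon))$.

By the chain rule, the transcripts of a $t$-copy protocol have divergence $O(t\varepsilon\kappa(\varepsilon))$. By data processing, this is at least $(1-2\delta)\ln\frac{1-\delta}\delta\gtrsim\log(1/\delta)$. ∎

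To prove Proposition 1, write $\psi=G/\|G\|$ with $G$ Gaussian. Except with probability $e^{-\Omega(N)}$, we have $\|G\|^2\le2N$. On this event, every $\tau$-dark outcome $\phi$ satisfies
$$|\langle\phi|G\rangle|^2\le2\tau.\tag{1}$$
By monotonicity it suffices to treat the $O(n)$ values of $\tau$ that are powers of two. We may assume $\tau\le2^{-8}$, since $D\le1$.

### 4.2 Product measurements

A basic product measurement is an isometry $V=\bigotimes_iV_i$, with $V_i:\mathbb C^2\to\mathbb C^4$, whose rows are $\sqrt{w_a}\langle\phi_a|$. Define
$$\Psi_V(G)=\Big(\sum_a\big(2\sqrt{\tau w_a}-|(VG)_a|\big)_+^2\Big)^{1/2}.$$
This is 1-Lipschitz in $G$. The $a$th summand is at most $4\tau w_a$ and is nonzero with probability at most $4\tau$. Hence $\mathbb E\Psi_V\le4\tau\sqrt N$, and (F1) gives
$$\Pr[\Psi_V>5\tau\sqrt N]\le e^{-\tau^2N}\le e^{-2^{n/2}}.$$

Take a $(\tau/n)$-net for each $V_i$. The product net has at most $(3n/\tau)^{16n}=2^{O(n^2)}$ points, so a union bound applies. When $\|G\|^2\le2N$,
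$$|\Psi_V-\Psi_{V'}|\le2\sqrt\tau\,\|V-V'\|_{\mathrm{HS}}+\|V-V'\|\,\|G\|\le4\sqrt N\,\|V-V'\|.$$
Thus $\Psi_V\le9\tau\sqrt N$ for all $V$. By (1), each dark outcome contributes at least $(2-\sqrt2)^2\tau w_a\ge\tau w_a/3$ to $\Psi_V^2$. Therefore $D(\tau)\le243\tau$.

### 4.3 Adaptive measurements

Let $b_j$ bound the number of ways to split a node of height $j$. We may take $b_j=3$ in Ord once the order is fixed, and $b_j=3j$ in Free. In Stab we take $b_j=4^j$, since the split is determined by a logical Pauli operator on $j$ qubits.

Let $s_r$ be the number of states that can occur as leaves below a given node of height $r$. It is $6^r$ in Ord and Free, and the number of $r$-qubit stabilizer states in Stab.

**Lemma 1.** *Let $1\le r\le n$, $\theta>0$, and $H_r=\sum_{i\ge1}2^{-i}\ln b_{r+i}$. Except with probability $\exp(-2^{n-r})$, in every tree the fraction of leaves satisfying (1) is at most*
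$$2^{-r}\,\frac{2e^\theta\tau s_r+H_r+1}{\theta}.$$

*Proof.* The *top* of a tree consists of its splits at heights greater than $r$. The number of tops is at most
$$\prod_{j=r+1}^nb_j^{2^{n-j}}\le\exp(2^{n-r}H_r).$$

Fix a top. For each node $v$ of height $r$, let $Y_v$ be the largest size of an orthonormal family of possible leaves below $v$ that all satisfy (1). The nodes are orthogonal subspaces, so the $Y_v$ are independent.

A fixed orthonormal family of size $j$ satisfies (1) with probability at most $(2\tau)^j$. Summing over families,
$$\mathbb Ee^{\theta Y_v}\le\sum_j\binom{s_r}{j}(2\tau e^\theta)^j\le\exp(2e^\theta\tau s_r).$$
By Markov's inequality, $\theta\sum_vY_v$ exceeds $2^{n-r}(2e^\theta\tau s_r+H_r+1)$ with probability at most $\exp(-2^{n-r}(H_r+1))$. Every completion of the top has at most $\sum_vY_v$ leaves satisfying (1). A union bound over tops finishes the proof. ∎

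Write $\ell_\tau=\log(1/\tau)$ and apply the lemma as follows.

- **Ord.** Take $\theta=1$ and $r=\lfloor\log_6(1/\tau)\rfloor$, with a union bound over the $n!$ orders. Here $H_r=\ln3$, so $D(\tau)\lesssim2^{-r}\lesssim\tau^\alpha$.
- **Free.** Take $\theta=1$ and $r=\lfloor\log_6(\tau^{-1}\log\ell_\tau)\rfloor$. Jensen's inequality gives $H_r\le\ln(3r+6)$. Hence $D(\tau)\lesssim2^{-r}\log\ell_\tau\lesssim\tau^\alpha(\log\ell_\tau)^{1-\alpha}$.
- **Stab.** Take $r=\lfloor\sqrt{2\ell_\tau}\rfloor-3$ and $\theta=r\ln2$. Here $H_r=(r+2)\ln4$, and (F5) gives $e^\theta s_r\le3\cdot2^{(r+3)^2/2}\le3/\tau$. Hence $D(\tau)\lesssim2^{-r}\lesssim2^{-\sqrt{2\ell_\tau}}$.

In each case $1\le r\le n/2$. This proves Proposition 1, and with it Theorem 1.

## 5 Concentration of score operators

For $F\in\mathbb C^{2^k}\otimes\mathbb C^d$, put $F_z=(\langle z|\otimes I)F$. For $h:\mathbb C^d\to\mathbb R$, define the $k$-qubit operator
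$$T_h(F)=3^{-k}\sum_{z\in\mathcal P_k}h(F_z)\,[z].$$

**Proposition 2.** *There is a universal $\gamma>0$ such that the following holds for large $k$, with $\eta=2^{-\gamma k}$. Let $d\le1/\eta$, and let $h:\mathbb C^d\to[0,1]$ be phase-invariant and $(1/\eta)$-Lipschitz, with Gaussian mean $p=\mathbb Eh(g)$. Let $\varphi$ be a Haar-random unit vector in $\mathbb C^{2^k}\otimes\mathbb C^d$, and put $T=T_h(\sqrt{2^kd}\,\varphi)$. Each statement below fails with probability at most $e^{-1/\eta}$.*

1. *If $p\le\mu$ and $\mathbb E\big[h(g)[g]\big]\preceq\mu I$, then $\|T\|\le2\mu+\eta$.*
2. *If $d=1$ and $q:=\mathbb E\big[h(g)|g|^2\big]\le p$, then*
$$\tfrac23(p-q)\varphi^\perp-\eta\ \preceq\ T-q\ \preceq\ (p-q)\varphi^\perp+\eta.$$

*Proof.* We first study $T_h(G)$ for a Gaussian vector $G=\|G\|\varphi$. Call a random quantity *negligible* if its expected norm is $O(d^{O(1)}2^{-\Omega(k)})$, with constants independent of $h$ and $\gamma$. Expand $h$ as in (F4). The term $h_0$ contributes $pI$.

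**Step 1: The higher Hermite terms are negligible.** Let $R=T_{h-h_0-h_1}(G)$. For a Pauli string $Q$ of weight $|Q|$, (F4) gives
$$\mathbb E(\operatorname{tr}QR)^2=\sum_{j\ge2}\mathbb Eh_j^2\prod_{i=1}^k\Big(\frac19\sum_{z,z'\in\mathcal P_1}\langle z|Q_i|z\rangle\langle z'|Q_i|z'\rangle\,|\langle z|z'\rangle|^{2j}\Big).$$
A factor equals $\frac23(1+4\cdot2^{-j})\le\frac43$ if $Q_i=I$, and equals $\frac29$ otherwise. Since $\sum_j\mathbb Eh_j^2\le1$,
$$\mathbb E(\operatorname{tr}QR)^2\le(4/3)^{k-|Q|}(2/9)^{|Q|}.$$

The two-qubit operator $I+\frac23(X\otimes X+Y\otimes Y+Z\otimes Z)$ has eigenvalues $5/3$ and $-1$. Evaluating its $k$th tensor power on two copies of a unit vector $v$ gives the standard bound
$$\sum_Q(2/3)^{|Q|}\langle v|Q|v\rangle^2\le(5/3)^k.$$
Apply Cauchy–Schwarz to $\langle v|R|v\rangle=2^{-k}\sum_Q\operatorname{tr}(QR)\langle v|Q|v\rangle$, and maximize over $v$. This yields
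$$\mathbb E\|R\|^2\le\Big(\frac5{12}\Big)^k\sum_Q\Big(\frac32\Big)^{|Q|}\mathbb E(\operatorname{tr}QR)^2\le\Big(\frac5{12}\Big)^k\Big(\frac43+1\Big)^k=\Big(\frac{35}{36}\Big)^k.$$

**Step 2: The quadratic term.** Choose a basis of $\mathbb C^d$ in which $A=\operatorname{diag}(a_1,\dots,a_d)$, noting that $|a_i|\le1$. The components $G^{(i)}\in\mathbb C^{2^k}$ of $G$ in this basis are independent Gaussian vectors.

On one qubit, $\sum_z\langle z|O|z\rangle[z]=O+(\operatorname{tr}O)I$. On $k$ qubits, therefore,
$$3^{-k}\sum_z\langle z|O|z\rangle[z]=3^{-k}\sum_{S\subseteq\{1,\dots,k\}}I_S\otimes\operatorname{tr}_SO.\tag{2}$$
Reshape $G^{(i)}$ into a $2^{k-|S|}\times2^{|S|}$ matrix $W_{S,i}$. Then (2) gives
$$T_{h_1}(G)=3^{-k}\sum_S\sum_ia_i\,I_S\otimes\big(W_{S,i}W_{S,i}^*-2^{|S|}I\big).$$

Let $\pi(S)=3^{-k}2^{k-|S|}$ be the law of a set containing each qubit independently with probability $1/3$. By (F2), the terms with $|S|>0.4k$ have total expected norm
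$$\lesssim d\Big((2\sqrt2/3)^k+\Pr_\pi[|S|>0.4k]\Big),$$
so they are negligible. The identity terms with $|S|\le0.4k$ total at most $d(2^{1.4}/3)^k$, which is also negligible.

For $|S|\le0.4k$, form the block row $V_S=2^{-(k-|S|)/2}(W_{S,1}\ \cdots\ W_{S,d})$. By (F2), $V_S^*V_S-I$ is negligible, uniformly in $S$. We have shown that
$$T_h(G)=pI+\sum_{|S|\le0.4k}\pi(S)\,I_S\otimes V_S(A\otimes I)V_S^*+\text{negligible}.\tag{3}$$
Under the hypotheses of statement 1, $\|A\|\le\mu$. So (3) has norm at most $2\mu$ plus a negligible term.

**Step 3: The gap when $d=1$.** Now $A=q-p$. Let $\Pi_S$ project onto $\{OG:O\text{ acts on }S\}$, and put $\Pi=\sum_S\pi(S)\Pi_S$. For $|S|\le0.4k$ we have $\|I_S\otimes V_SV_S^*-\Pi_S\|\le\|V_S^*V_S-I\|$. Thus (3) becomes
$$T_h(G)-q=(p-q)(I-\Pi)+\text{negligible}.$$
Each $\Pi_S^\circ=\Pi_S-[\varphi]$ is a projector orthogonal to $\varphi$. To obtain statement 2 for $T_h(G)$ up to negligible error, it suffices to prove
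$$\|\Pi-[\varphi]\|\le\tfrac13+\text{negligible}.\tag{4}$$
(The same constant $1/3$ is the first tolerance threshold in [CB26].)

Assign each qubit uniformly to one of three sets $S_1,S_2,S_3$. Each set has law $\pi$, and
$$\|\Pi_{S_1}^\circ+\Pi_{S_2}^\circ+\Pi_{S_3}^\circ\|\le1+2\max_{i\ne j}\|\Pi_{S_i}^\circ\Pi_{S_j}^\circ\|.$$
All three sizes are at most $0.4k$ except with probability $2^{-\Omega(k)}$. Fix such a partition. It remains to show that $\Pi_{S_1}^\circ\Pi_{S_2}^\circ$ is negligible.

Put $d_i=2^{|S_i|}$. For an operator $O_i$ on $S_i$, write $|O_i|=\|O_i\|_{\mathrm{HS}}/\sqrt{d_i}$ and $o_i=\operatorname{tr}(O_i)/d_i$, so that $|o_i|\le|O_i|$. View $G$ as $d_3$ independent $d_1\times d_2$ Gaussian matrices $\Gamma_c$. Then
$$\langle O_1G|O_2G\rangle=\sum_{c=1}^{d_3}\operatorname{tr}(\Gamma_c^*O_1^*\Gamma_cO_2^{\mathsf T}).$$
Each summand is a sesquilinear form in $(O_1,O_2)$ with mean $d_1d_2\,\bar o_1o_2$. Its norm with respect to $|\cdot|$ is at most $\sqrt{d_1d_2}\,\|\Gamma_c\|^2$. By (F2) and (F3), there is a random $\xi$ such that, for all $O_1,O_2$,
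$$\big|2^{-k}\langle O_1G|O_2G\rangle-\bar o_1o_2\big|\le\xi\,|O_1||O_2|,\qquad\mathbb E\xi\lesssim\sqrt k\,2^{-k/2}(d_1+d_2).$$
In particular, $\xi$ is negligible.

If $O_1G\perp G$, taking $O_2=I$ gives $|o_1|\le\xi|O_1|$. Hence $2^{-k}|\langle O_1G|O_2G\rangle|\le2\xi|O_1||O_2|$ for every $O_2$. Also $2^{-k}\|O_iG\|^2\ge(1-\xi')|O_i|^2$, where $\xi'=\max_i\|V_{S_i}^*V_{S_i}-I\|$ is negligible. Considering $\xi'\le1/2$ and $\xi'>1/2$ separately, we get $\|\Pi_{S_1}^\circ\Pi_{S_2}^\circ\|\le4\xi+2\xi'$. This proves (4).

**Step 4: Concentration.** Let $u=F-F'$ and let $v$ be a unit vector. By Cauchy–Schwarz,
$$3^{-k}\sum_z\|u_z\|\,|\langle z|v\rangle|^2\le\Big(3^{-k}\sum_z\|u_z\|^2|\langle z|v\rangle|^2\Big)^{1/2}\le(2/3)^{k/2}\|u\|.$$
The last inequality applies (2) to $O=\operatorname{tr}_{\mathbb C^d}[u]$, where each of the $2^k$ partial traces has norm at most $\|u\|^2$. So $F\mapsto T_h(F)$ is Lipschitz in operator norm, with constant $L=\eta^{-1}(2/3)^{k/2}$.

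Since $\mathbb E\big|\|G\|-\sqrt{2^kd}\big|\le1$, replacing $T_h(G)$ by $T$ costs at most $L$ in expectation. Each of the three claimed inequalities has the form $\Psi(\varphi)\le\eta$, where $\Psi$ is a largest eigenvalue. Steps 1–3 show that $\mathbb E\Psi\le\eta/2$ if $\gamma$ is small and $k$ is large.

Finally, $\Psi$ is Lipschitz on the unit sphere with constant $\sqrt{2^kd}\,L+2\le3\sqrt{2^kd}\,L$. By (F1),
$$\Pr[\Psi>\eta]\le2\exp\big(-\Omega(\eta^4(3/2)^k)\big)\le\tfrac12e^{-1/\eta}$$
for small $\gamma$ and large $k$. ∎

## 6 The block tests

**Definition.** A *$(\beta,\tau)$-test* for a state $\varphi$, with offset $y_0$, is a measurement with output $Y\in[0,1]$ satisfying the following. On every input state, writing $\nu$ for its infidelity with $\varphi$,
$$\beta\big(\tfrac14\nu-5\tau\big)\le\mathbb EY-y_0\le\beta(\nu+2\tau),\qquad\mathbb EY^2\le\beta(\nu+2\tau).\tag{5}$$

Our tests are indexed by an integer $r\ge r_0$, where $r_0$ is a large universal constant. In Prod, set $\tau=2^{-r}$. In the other models, with $s_r$ as in Section 4.3, set
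$$\tau=\frac{\lambda}{16s_r},\qquad\lambda=\begin{cases}2^{-12}&\text{in Ord and Stab},\\ M/6,\ \text{ where }M=\lfloor\tfrac12\log_3r\rfloor,&\text{in Free}.\end{cases}$$

**Proposition 3.** *Let $n$ be large, $k\ge(3/\gamma)\log(n/\tau)$, and $m=k+r\le n$. In each model, a Haar-random $m$-qubit state $\varphi$ has a $(\beta,\tau)$-test except with probability $2^{O(n^2)}e^{-n^3}$. Here $\beta\asymp r2^{-r}$ in Prod and $\beta\asymp\lambda2^{-r}$ otherwise. Neither $\beta$ nor $y_0$ depends on $\varphi$.*

The rest of this section proves the proposition. Put $F=2^{m/2}\varphi$. We apply Proposition 2 at most $2^{O(n^2)}$ times, on $k$ or $m$ qubits, so always with $\eta\le(\tau/n)^3$. Every function used is $(2/\sqrt\tau)$-Lipschitz and has $d\le2^r\le1/\tau$. The size and Lipschitz hypotheses therefore hold, and a union bound gives the stated failure probability.

### 6.1 The nonadaptive test

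Measure all $m$ qubits in uniformly random Pauli bases, obtaining $z$. Output
$$Y=h(F_z),\qquad h(u)=\frac{\tau}{\tau+|u|^2}.$$
Up to an affine change, this is the likelihood score for a white-noise mixture, studied for random circuit sampling in [RSK22].

The variable $|g|^2$ is exponential with mean one. The parameters of $h$ in Proposition 2 thus satisfy
$$p=\tau\int_0^\infty\frac{e^{-x}}{\tau+x}\,dx\asymp\tau\log(1/\tau),\qquad q\le\tau\le p/4.$$
The parameters $p',q'$ of $h^2$ satisfy $p'\le\tau$ and $q'\le\tau p$. Also $q'\le p'$, since $h^2$ decreases with $|u|^2$.

Apply statement 2 to both functions. Since $\eta\le\tau p$,
$$p\big(\tfrac12\varphi^\perp-\tau\big)\preceq T_h(F)-q\preceq p(\varphi^\perp+\tau),\qquad T_{h^2}(F)\preceq p(\varphi^\perp+2\tau).$$
This gives (5) with $\beta=p$ and $y_0=q$.

### 6.2 Reaching several dark outcomes at once

Let $\Phi$ be $\mathcal P_r$ in Ord and Free, and the set of $r$-qubit stabilizer states in Stab. Then $|\Phi|=s_r$ and $\sum_{\phi\in\Phi}[\phi]=2^{-r}s_rI$.

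**Lemma 2.** *For each $\phi\in\Phi$ there is a family $\mathcal J_\phi$ of subsets of $\Phi$ containing $\phi$, called obstructions, with the following properties.*

*(a) For every $\mathcal D\subseteq\Phi$, the model has an $r$-qubit measurement whose leaves include every $\phi\in\mathcal D$ that has no obstruction contained in $\mathcal D$.*

*(b) Every obstruction $J$ has Gram matrix at least $I/4$, and $16\tau|J|\le1$.*

*(c) For every $\phi$, we have $\sum_{J\in\mathcal J_\phi}(16\tau)^{|J|-1}\le2^{-12}$.*

*Proof.* In Ord and Stab, let $\mathcal J_\phi$ consist of all pairs containing $\phi$. For (a), only the case $\mathcal D=\{\phi\}$ matters, and we measure in a basis containing $\phi$. Property (b) follows from (F5), and (c) from $16\tau s_r=2^{-12}$.

Now consider Free. Call two distinct states *close* if their overlap exceeds $1/(2M)$ in modulus. Call a set *spread* if it contains no close pair. A qubit *splits* a collection of product states if, on that qubit, all are eigenstates of the same Pauli and both eigenvalues occur. Let $\mathcal J_\phi$ consist of the following sets containing $\phi$:

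1. close pairs;
2. spread sets of size $M+1$;
3. spread sets of size at most $M$ having a subset of size at least two that no qubit splits.

Property (b) follows from (F5) for type 1, and from Gershgorin's theorem for the other types.

For (a), let $\mathcal C$ consist of the members of $\mathcal D$ that are close to no other member. This set is spread. Suppose some $\phi\in\mathcal D$ is unobstructed, as otherwise there is nothing to prove. Every such $\phi$ lies in $\mathcal C$. Types 2 and 3 then force $|\mathcal C|\le M$, and force every subset of $\mathcal C$ of size at least two to be split by some qubit.

Measure a qubit that splits $\mathcal C$ in the common basis, and recurse on the members consistent with the outcome. These members agree on all measured qubits, so the next splitting qubit is a new one. When one member remains, finish in its basis. Every member of $\mathcal C$ is a leaf of this tree.

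For (c), recall that $16\tau=\lambda/6^r$ and $\lambda=M/6$. Since $\sum_{\phi'}|\langle\phi|\phi'\rangle|^2=3^r$, at most $4M^23^r$ states are close to $\phi$. Type 1 therefore contributes at most $4M^2\lambda2^{-r}$. Type 2 contributes at most $\lambda^M/M!\le(e/6)^M$.

For type 3, adjoin $j<M$ independent uniform states to $\phi$, and fix $t\ge2$ of these $j+1$ states. Each qubit splits them independently with probability
$$3^{1-t}(1-2^{1-t})\ge3^{-M}\ge r^{-1/2}.$$
Thus some subcollection is unsplit with probability at most $2^Me^{-\sqrt r}$. Type 3 contributes at most
$$\sum_j\frac{\lambda^j}{j!}\,2^Me^{-\sqrt r}\le e^{\lambda}2^Me^{-\sqrt r}.$$
All three contributions tend to zero with $r$, which proves (c) for $r\ge r_0$. ∎

### 6.3 The adaptive tests

Measure the first $k$ qubits in uniformly random Pauli bases, obtaining $z$. Compute the set of dark continuations
$$\mathcal D=\{\phi\in\Phi:|\langle\phi|F_z\rangle|^2\le\tau\}.$$
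Measure the last $r$ qubits as in Lemma 2(a), obtaining $\phi$. Output
$$Y=f(\langle\phi|F_z\rangle),\qquad f(w)=(1-|w|/\sqrt\tau)_+ .$$
The parameters of $f$ in Proposition 2 satisfy $\tau/4\le p\le\tau/3$ and $q\le\tau p$. Set $\beta=2^{-r}s_rp\asymp\lambda2^{-r}$.

**All dark outcomes.** Define
$$R_{\mathrm{all}}=3^{-k}\sum_{z\in\mathcal P_k}\sum_{\phi\in\Phi}f(\langle\phi|F_z\rangle)\,[z]\otimes[\phi].$$
In Ord and Free this equals $(\beta/p)T_f(F)$, where $T_f$ is taken on all $m$ qubits. In Stab, by transitivity, it is the average of $(\beta/p)U^*T_f(UF)U$ over Cliffords $U$ on the last $r$ qubits. Applying statement 2 of Proposition 2 to $\varphi$, or to every $U\varphi$, gives
$$\beta\big(\tfrac12\varphi^\perp-\tau\big)\preceq R_{\mathrm{all}}\preceq\beta(\varphi^\perp+2\tau).\tag{6}$$

**Missed dark outcomes.** The operator representing $\mathbb EY$ is $R_{\mathrm{all}}-\Delta$. Here $\Delta$ collects the terms in which $\phi$ is not a leaf of the measurement chosen after $z$. In particular, $0\preceq\Delta\preceq R_{\mathrm{all}}$.

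For $u\in\mathbb C^{2^r}$, define
$$h_\phi(u)=\max_{J\in\mathcal J_\phi}\ \min_{\phi'\in J}\ \min\Big\{1,\big(2-|\langle\phi'|u\rangle|/\sqrt\tau\big)_+\Big\}.$$
This function is phase-invariant and $(1/\sqrt\tau)$-Lipschitz. By Lemma 2(a), a missed dark outcome has $h_\phi(F_z)=1$. Hence
$$\Delta\preceq\sum_{\phi\in\Phi}T_{h_\phi}(F)\otimes[\phi],\qquad\text{so}\qquad\|\Delta\|\le\frac\beta p\max_\phi\|T_{h_\phi}(F)\|.\tag{7}$$

For a Gaussian vector $g$, let $K_J$ be the event that $|\langle\phi'|g\rangle|^2\le4\tau$ for all $\phi'\in J$. Then $h_\phi(g)\le\sum_{J\in\mathcal J_\phi}\mathbf 1_{K_J}$. The joint density of these $|J|$ overlaps is at most $(4/\pi)^{|J|}$ by Lemma 2(b). Thus $\Pr[K_J]\le(16\tau)^{|J|}$.

Split vectors into components parallel and orthogonal to the span of $J$. On $K_J$, Lemma 2(b) gives $\|g_\parallel\|^2\le16\tau|J|\le1$. The component $g_\perp$ is centered and independent of $g_\parallel$. So for every unit vector $v$,
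$$\mathbb E\big[\mathbf 1_{K_J}|\langle v|g\rangle|^2\big]=\mathbb E\big[\mathbf 1_{K_J}\big(|\langle v_\parallel|g_\parallel\rangle|^2+\|v_\perp\|^2\big)\big]\le\Pr[K_J].$$
By Lemma 2(c), statement 1 of Proposition 2 applies to $h_\phi$ with $\mu=\tau/256$. It gives $\|T_{h_\phi}(F)\|\le\tau/128+\eta\le p/8$. By (7), $\|\Delta\|\le\beta/8$.

**Combining the bounds.** By (6), $\langle\varphi|\Delta|\varphi\rangle\le2\beta\tau$. Since $\Delta$ is positive semidefinite,
$$\Delta\preceq2[\varphi]\Delta[\varphi]+2\varphi^\perp\Delta\varphi^\perp\preceq\beta\big(4\tau+\tfrac14\varphi^\perp\big).$$
Subtracting from (6),
$$\beta\big(\tfrac14\varphi^\perp-5\tau\big)\preceq R_{\mathrm{all}}-\Delta\preceq\beta(\varphi^\perp+2\tau).$$
As $Y^2\le Y$, this proves (5) with $y_0=0$ and completes the proof of Proposition 3. ∎

## 7 Finishing the proof

For $\mathsf B\in\{X,Z\}$ and a set $S$ of qubits, let $P_{\mathsf B,S}=\sum_b[b]\otimes[\psi_b]$. Here $b$ ranges over the $\mathsf B$-basis outside $S$, and $\psi_b$ is the normalized conditional target on $S$. We use the uncertainty principle of Coladangelo, Li and Slote in the following form.

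**Theorem 3 ([CLS26, Theorem 3]).** *There is a universal $c_*>0$ such that, for all but a $2^{-\Omega(n)}$ fraction of $\psi$ and every $\rho$,*
$$1-\mathbb E_{\mathsf B,j}\operatorname{tr}(P_{\mathsf B,\{j\}}\rho)\ge c_*\nu(\rho),$$
*where $\mathsf B$ and $j$ are uniform.*

*Proof of Theorem 2.*

**Parameters.** Take the least $r\ge r_0$ for which $\tau\le c_*\varepsilon/100$, and the least $k$ allowed by Proposition 3. In Prod, Ord and Free, consecutive values of $\tau$ are within a constant factor, so $\tau\asymp\varepsilon$ and $r\asymp\ell$.

- In Prod, this gives $\beta\asymp\varepsilon\ell$.
- In Ord and Free, $2^{-r}=(16\tau/\lambda)^\alpha$, so $\beta\asymp\varepsilon^\alpha\lambda^{1-\alpha}$. Here $\lambda\asymp1$ in Ord and $\lambda\asymp\log\ell$ in Free.
- In Stab, (F5) gives $r\le\sqrt{2\ell}+O(1)$, so $\beta\gtrsim2^{-\sqrt{2\ell}}$.

In every case $\beta\gtrsim\kappa(\varepsilon)$ and $m=O(\log(n/\varepsilon))$. Thus $m\le n$ if $c_0\le1/4$ is small enough.

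Each conditional target $\psi_b$ of a Haar-random $\psi$ is itself Haar-random. Take a union bound over all $r,\mathsf B,j,b$. Except with probability $2^{-\Omega(n)}$, Theorem 3 holds and every block test in Protocol 1 satisfies (5).

**From blocks to the whole state.** The mean infidelity of the block after Step 2 is
$$\bar\nu=1-\mathbb E_{\mathsf B,j}\operatorname{tr}(P_{\mathsf B,S_j}\rho).$$
The range of $P_{\mathsf B,S}$ is spanned by the vectors $([b]\otimes I)\psi$. It contains $\psi$ and shrinks as $S$ grows. Hence $[\psi]\preceq P_{\mathsf B,S_j}\preceq P_{\mathsf B,\{j\}}$, and Theorem 3 gives $c_*\nu\le\bar\nu\le\nu$, where $\nu=\nu(\rho)$.

Averaging (5), the score $Y$ of one copy satisfies
$$\beta\big(\tfrac14c_*\nu-5\tau\big)\le\mathbb EY-y_0\le\beta(\nu+2\tau),\qquad\operatorname{Var}Y\le\beta(\nu+2\tau).$$

**Amplification.** Set $C=50/c_*$, and reject when the average score exceeds $y_0+\beta c_*\varepsilon/10$. If $\nu\le\varepsilon/C$, then $\mathbb EY-y_0\le\beta c_*\varepsilon/25$. If $\nu\ge\varepsilon$, then $\mathbb EY-y_0\ge\beta c_*\nu/5$.

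In both cases the mean lies on the correct side of the threshold at distance $\gtrsim\beta\max\{\nu,\varepsilon\}$, and the variance is $\lesssim\beta\max\{\nu,\varepsilon\}$. Since $Y\in[0,1]$, Bernstein's inequality bounds the error after $t$ copies by $\exp(-\Omega(t\beta\varepsilon))$. So $t=O\big(\log(1/\delta)/(\varepsilon\kappa(\varepsilon))\big)$ copies suffice. ∎

Theorem 3 is needed only to keep the block small. Taking $m=n$ in Proposition 3 gives the same copy bounds without it, at the cost of reading all amplitudes of $\psi$.
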